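# Remapping with Limited Memory and Limited Bandwidth

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Redistributing data among processors takes time for two reasons: free memory for incoming data is scarce, and each processor communicates at a bounded rate. Each reason gives an elementary lower bound on the number of communication phases. We show that the two bounds can be met together. Our setting is the minimum phase remapping problem of Pınar and Hendrickson (unit-size data, a complete network, parking allowed), with a limit added on how much each processor can send and receive in a phase. Let $B$ be the larger lower bound, and suppose every processor's initial and final free memory is at most $\rho$ times its bandwidth. In time polynomial in the size of the memory, we construct a schedule with at most $B+3\rho+58$ phases. For bounded $\rho$ this is optimal up to an additive constant, however little memory is free. We then show that an additive error proportional to $\rho$ is unavoidable unless P = NP. For unrestricted $\rho$ we obtain $3\,\mathrm{OPT}+61$ phases. The method also gives a discrete counterpart of the continuous schedule of Pınar and Hendrickson.

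## 1. INTRODUCTION

A processor can accept data only if it has room for it, and it gains room only by sending data away. When a parallel machine is nearly full, a redistribution must therefore proceed in phases. Pınar and Hendrickson [10, 11] posed the problem of minimizing the number of phases and proved it NP-hard. For $T$ units of data and $M$ units of free memory, they gave a schedule with $\lceil 3T/2M\rceil+1$ phases. For infinitely divisible data they achieved $\lceil T/M\rceil+2$ phases by spreading each message evenly over time, and asked how to obtain a good discrete schedule from this one.

The number of phases measures time only if phases have bounded length, and in their model one processor may carry all the traffic of a phase. The complementary problem is classical: with bounded rates and unlimited memory, König's edge coloring theorem shows that the busiest processor determines the time. An actual machine has both limits, and they appear to conflict. Meeting the memory bound requires reusing almost every free cell in almost every phase, wherever that cell happens to be. Meeting the bandwidth bound requires that free cells reach each busy processor at exactly the right rate. We show that both can be arranged.

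More formally, each of $P$ processors has a memory made of *cells*, each free or holding one *item*. Every item has a destination processor, possibly its present one. Processor $i$ must send $S_i$ items and receive $R_i$. It has $A_i$ free cells initially and $A_i'=A_i+S_i-R_i\ge0$ finally. Let $T=\sum S_i\ge1$ and $M=\sum A_i\ge1$.

Processor $i$ also has an integer *bandwidth* $b_i\ge1$. In one phase:

- each item moves at most once;
- processor $i$ sends at most $b_i$ items and receives at most $b_i$ items;
- no processor receives more items than it had free cells when the phase began.

Any item may be *parked* temporarily on any processor. We write OPT for the least number of phases that delivers all items. Taking every $b_i=M$ recovers the problem of [10]. Throughout, polynomial time means polynomial in $P$ and the number of cells.

The *transfer graph* has an arc for each of the $T$ items to be transferred. Let $c$ be the number of its weakly connected components that have an arc but no free cell. Define
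$$\Delta=\max_i\left\lceil\frac{\max(S_i,R_i)}{b_i}\right\rceil,\qquad B=\max\left\{\Delta,\left\lceil\frac{T+c}{M}\right\rceil\right\},\qquad \rho=\max_i\left\lceil\frac{\max(A_i,A_i')}{b_i}\right\rceil .$$
Our main result is
$$B\le \mathrm{OPT}\le B+3\rho+58 .$$
For bounded $\rho$, this says that König's bound is attained up to a constant as soon as the *total* free memory reaches $(T+c)/\Delta$, roughly the average traffic per phase. Most processors may have no free memory at all.

We prove the lower bounds in §2. Our main tool, an exchange argument for periodic flows, is developed in §3. It is applied to a special class of requests in §4 and to all requests in §5. In §6 we show that the dependence on $\rho$ is optimal up to a constant factor.

The closest earlier work treating both limits concerns data migration. Hall et al. [7] and Anderson et al. [3] let each device take part in one transfer per round, and give an asymptotic 3/2-approximation for direct transfers, with better bounds when extra devices are available. They assume a spare cell on every device, which excludes the scarcity studied here. Siegel and Siegel [13] give practical algorithms for redistribution in limited memory. Following cycles at the price of one extra move per cycle is standard for in-place permutation; see [12] for a recent account. Our periodic flows were suggested by edge coloring with delays, studied by Haxell, Wilfong and Winkler [9] and by Alon and Asodi [1], which extends a theorem of M. Hall [8]. We take parking, and the use of preprocessing and postprocessing, from [10].

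## 2. LOWER BOUNDS

Free memory behind a slow connection cannot all be used in a short schedule. For an integer $r\ge1$, let
$$M_r=\min\Big\{\sum_i\min(A_i,rb_i),\ \sum_i\min(A_i',rb_i)\Big\}.$$
Note that $1\le M_r\le M$ and $M_\rho=M$.

LEMMA 2.1. *If a schedule has $L$ phases, then $L\ge\Delta$ and $LM_L\ge T+c$. In particular, $\mathrm{OPT}\ge B$.*

PROOF. The first inequality is immediate. Take a component counted by $c$, and the first phase in which one of its processors sends. None of its processors can yet receive, so an item destined for this component leaves it. That is not the item's last move. Hence the schedule makes at least $T+c$ moves.

Suppose processor $i$ begins some phase with $f_i$ free cells and receives $y_i$ items in it. Then $f_i-y_i\ge0$. Since $i$ receives at most $Lb_i$ items overall, $f_i-y_i\ge A_i-Lb_i$. Since it sends at most $Lb_i$ overall, $f_i-y_i\ge A_i'-Lb_i$. Summing over $i$ and using $\sum f_i=M$ gives $\sum y_i\le M_L$. $\square$

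## 3. PERIODIC FLOWS

By a *flow* we mean any nonnegative integer function $g$ on the arcs of a directed multigraph. Its *divergence* $\partial g(v)$ is the outflow at $v$ minus the inflow. We begin with a form of the familiar Euler partition technique (see [6]).

LEMMA 3.1. *A flow $g$ can be written as $g_0+g_1$, where every arc value and every divergence of $g_0$ and $g_1$ is half that of $g$, rounded up or down. Moreover, the vertices of odd divergence can be paired so that, at any two of them that are not partners, the rounding of $\partial g_0$ can be prescribed independently.*

PROOF. View the arcs of odd value as an undirected graph. Its vertices of odd degree are those of odd divergence. Partition it into closed and open trails so that each such vertex is an end of exactly one open trail. This defines the pairing.

Give each trail either direction. Let $\sigma$ be $1$ on arcs traversed forward, $-1$ on arcs traversed backward, and $0$ elsewhere. Take $g_0=(g+\sigma)/2$ and $g_1=(g-\sigma)/2$. The divergence of $\sigma$ vanishes except at ends of open trails, where it is $\pm1$ according to the direction of that trail. $\square$

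Now let $\Gamma$ be a directed multigraph whose arcs have integer *delays* $d(a)$, and fix a period $K$. The *expansion* of $\Gamma$ has nodes $(v,t)$ for $t\in\mathbb Z_K$. For each arc $a$ from $u$ to $v$, it has arcs $(a,t)$ from $(u,t)$ to $(v,t+d(a))$. A *periodic flow* is a flow $g$ on the expansion. We use three measures.

- The *total* of an arc $a$ is $\sum_t g(a,t)$.
- The *defect* of a vertex $v$ is $\sum_t|\partial g(v,t)|$.
- Some arcs have an even capacity $2b(a)\ge2$. The *overload* of such an arc is $\sum_t (g(a,t)-2b(a))^+$, where $x^+=\max(x,0)$.

The key observation is that halving a periodic flow and shifting one half in time makes nothing worse anywhere. The shift can therefore be chosen to repair a single fault.

LEMMA 3.2. *A periodic flow can be transformed, without changing any total or increasing any defect or overload, so that*

*(i) every vertex whose divergence takes both signs has defect 2, and*

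*(ii) every capacitated arc with total at most $K$ has overload 0.*

*The time needed is polynomial in $K$, the size of $\Gamma$, and the sum of the totals.*

PROOF. An *exchange* splits $g$ by Lemma 3.1 and, for some $s\in\mathbb Z_K$, replaces it by
$$g'(a,t)=g_0(a,t)+g_1(a,t+s).$$
Totals are preserved. The two halves of an integer never have opposite signs, so pointwise
$$|\partial g|=|\partial g_0|+|\partial g_1|,\qquad (g-2b)^+=(g_0-b)^++(g_1-b)^+ .$$
By subadditivity, no defect or overload increases. The defect of $v$ strictly decreases if $\partial g_0(v,t)$ and $\partial g_1(v,t+s)$ have opposite signs for some $t$. Likewise, the overload of $a$ strictly decreases if $g_0(a,t)-b(a)$ and $g_1(a,t+s)-b(a)$ have opposite signs.

Suppose (i) fails at $v$. If some $|\partial g(v,t)|\ge2$, both halves have the sign of $\partial g(v,t)$ at time $t$, and one half has the opposite sign at another time. A suitable shift then reduces the defect.

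Otherwise $\partial g(v,\cdot)$ has at least three nonzero values, all $\pm1$, and both signs occur. So some positive node and some negative node are not partners. By Lemma 3.1 we can give the positive unit to $g_0$ and the negative unit to $g_1$, and again a shift reduces the defect.

Suppose (ii) fails at $a$. One half exceeds $b(a)$ at some time. Since the total is at most $K$, there is another time at which $g(a,\cdot)$, and hence both halves, vanish. A suitable shift reduces the overload.

Each of these exchanges lowers the sum of all defects and overloads. That sum is initially at most three times the sum of the totals. $\square$

## 4. BALANCED REQUESTS

In this section we treat requests in which every processor receives as much as it sends and the free cells are already dispersed.

It helps to follow the free cells, which we call *holes*. A hole *visits* an occupied cell $x$ when the content of $x$ moves into it, so that $x$ becomes the hole. Simultaneous visits of distinct holes to distinct occupied cells obey the memory constraint. A processor sends when a hole arrives and receives when a hole leaves. Hence such a phase obeys the bandwidth constraint whenever

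$(*)$ at most $b_i$ of the participating holes lie on processor $i$, both before and after the phase.

A visit within one processor is just a renaming of its cells.

THEOREM 4.1. *Let $W$ be a set of $m\ge1$ free cells, at most $b_i$ of them on processor $i$. Let $U$ be a set of occupied cells, $u_i$ of them on processor $i$, such that exactly $u_i$ of their items are destined for $i$. Form a graph on the processors with $u_i>0$, with an arc or loop for each item of $U$, and let $\kappa$ be its number of components. Suppose the integer $L\ge1$ satisfies*
$$u_i\le Lb_i\ \text{ for all } i,\qquad |U|+\kappa\le Lm .$$
*Then the items of $U$ can be delivered in at most $L+54$ phases, using only $U\cup W$ and leaving $W$ free. The schedule can be found in polynomial time.*

Lemma 3.2 needs even capacities. We therefore plan for a machine with twice the bandwidth and twice as many holes, running for half the time. We then split the plan in two and run the halves in turn. This leaves $O(m)$ items misplaced, and a constant number of further phases delivers them. The next three subsections give the proof.

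### 4.1 Flow Formulation

Let $K=\lfloor L/2\rfloor+1$, so that $L+1\le2K\le L+2$. Each component is Eulerian. Its cells can thus be listed cyclically as $x_1,\dots,x_l$ so that the item in $x_{j+1}$ is destined for the processor of $x_j$. Give the component *weight* $l+1$. The weights sum to at most $Lm$.

Call a component *small* if its weight is less than $K$, and *large* otherwise. By repeated merging, group the small components into $\nu$ *bundles*, each of weight less than $K$, so that any two bundles together weigh at least $K$.

In the large components, *mark* every processor with $u_i\ge K$. Also mark one processor in each large component that has no such processor. The number $\mu$ of marked processors is at most the weight of the large components divided by $K$. Therefore $\mu+\nu\le 2Lm/K+1<4m+1$, and so
$$\mu+\nu\le4m. \tag{1}$$

The graph $\Gamma$ describes the motion of holes. Initially it represents only the large components.

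- For each processor $i$, it has vertices $i^-,i^+$ and a *processor arc* $a_i$ from $i^-$ to $i^+$, with delay 0 and capacity $2b_i$.
- For each item stored on $i$ and destined for $j$, it has an *item arc* from $j^+$ to $i^-$, with delay 1.

The cyclic list of a large component is a closed walk in $\Gamma$. Break these walks by omitting the arcs of marked processors, and send one unit along each piece, starting at time 0. For marked $i$, choose any values $g(a_i,t)\le2b_i$ with total $u_i+1$. This is possible because $u_i+1\le 2Kb_i$.

Apply Lemma 3.2. Unmarked processors still have no defect, and their arcs have no overload because $u_i<K$. Marked processors still have no overload. For marked $i$, the divergences at $i^-$ sum to $1$, so the defect is odd. By (i) they cannot take both signs, so they consist of a single $+1$. Similarly, $i^+$ has a single $-1$.

Next add a vertex $z$. For each marked $i$, add arcs $z\to i^-$ and $i^+\to z$ of delay 0, each carrying one unit at the time that cancels the divergence. For each bundle of weight $w$, add a directed cycle through $z$ consisting of $w$ *bundle arcs* of delay 1, with new inner vertices. Send one unit around it, starting from $z$.

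Now only $z$ can have a defect, and its divergences sum to 0. Apply Lemma 3.2 again. The resulting flow $g$ has no overload, defect at most 2 at $z$, and no defect elsewhere. Every item arc and bundle arc has total 1.

Let $f(t)$ be the sum of $g(a,t)$ over the arcs of delay 1. Summing divergences at time $t$ gives
$$f(t)-f(t-1)=\partial g(z,t).$$
So $\mathbb Z_K$ splits into at most two cyclic intervals, called *windows*, on each of which $f$ is constant, and the values differ by at most 1. Since $\sum_tf(t)\le Lm<2Km$, we have $f(t)\le2m$ for all $t$.

### 4.2 From Flows to Phases

Write a window as an interval of integers $t_0,\dots,t_1$. Keep the arcs of delay 1 at these times and the arcs of delay 0 at times $t_0+1,\dots,t_1$. Merge the nodes at time $t_0$ into a source, and regard the nodes at time $t_1+1$ as separate sinks. Flow is conserved at all other nodes. The source emits at most $2m$ units, and the sink $(i^-,t_1+1)$ absorbs at most $g(a_i,t_1+1)\le2b_i$.

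Halve this flow by Lemma 3.1. Decompose each half into paths, discarding cycles, which contain only arcs of delay 0. We call the paths of one half a *pass*. A pass has at most $m$ paths, and at any time at most $b_i$ of them enter $i^-$. There are at most four passes. Every item arc and bundle arc lies on exactly one of their paths.

We run the passes one after another. Each path of a pass is given its own cell of $W$, called its *home*. The hole from that cell follows the path, spending one phase on each arc of delay 1. In one extra phase at the end of the pass, every hole in use visits its home. Altogether this takes at most $2K+4\le L+6$ phases.

On an item arc, the hole visits the cell of that item. It remains to say what it does on a bundle arc.

The inner vertices of a bundle have no defect, so its arcs occupy fewer than $K$ consecutive times in $\mathbb Z_K$. The window boundaries cut them into at most three *stretches*, each lying on one path. Two stretches of a bundle are separated by at least one phase, either within a pass or by the extra phase that ends a pass.

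Give the bundle a *script*, which takes its components in turn. For a component with cells $x_1,\dots,x_l$, the script has the $l$ steps "visit $x_1$", …, "visit $x_l$", followed by a *closing step*. Thus the script has one step per bundle arc. Whenever a hole traverses an arc of the bundle, it performs the next unperformed step. Closing steps work as follows.

- At the first closing step of a stretch, the hole visits $x_l$, or stays there if it is there already. This cell becomes the *base* of the stretch.
- At any later closing step of the stretch, the hole visits the base. It entered $x_1$ from the base, so this moves the original item of $x_1$ into $x_l$, on the correct processor.

These visits are legal. A hole leaves its home in the first phase of a pass, and it leaves a bundle's cells in the phase after its stretch ends. So every cell is occupied when visited, and no two holes visit the same cell together.

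Condition $(*)$ also holds. At the start and end of a pass the holes are in $W$. In between, a processor of a large component holds at most $b_i$ of the holes in use, and the processors of a bundle together hold at most one.

### 4.3 Cleanup

After the passes, $W$ is free and every cell of $U$ has been visited and refilled. Call a cell *wrong* if its item is not destined for its processor.

A cell on processor $i$ of a large component is refilled correctly if its hole continues through $a_i$ directly to an item arc. A cell of a bundle, other than a base, is refilled correctly if the same stretch performs the next step of the script. So every wrong cell is one of the following.

(a) The position of a hole at the end of a path. There are at most $4m$ of these.

(b) The position of a hole when its path passes through $z$. There are at most $\mu+\nu$ of these, since that is the total flow into $z$.

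(c) A base. Each stretch begins a bundle or a path, so there are at most $\nu+4m$ of these.

By (1), at most $16m$ cells are wrong. A processor of a large component has at most $4b_i$ of type (a) and one of type (b). A bundle has at most two wrong cells per stretch. Thus processor $i$ has at most $6b_i$ wrong cells.

Since the request is balanced, some permutation of the wrong cells delivers their items. Every permutation is a product of two involutions, as in the routing of complete graphs in [2]. Each involution here consists of at most $8m$ disjoint swaps $(x,y)$.

Represent a swap by a unit of flow from a source, through a left copy of the processor of $x$ and a right copy of the processor of $y$, to a sink. Three rounds of Lemma 3.1 divide the swaps into eight batches. Each batch has at most $m$ swaps, with at most $b_i$ of its cells $x$ and at most $b_i$ of its cells $y$ on processor $i$.

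For each swap in a batch, a hole from $W$ visits $x$, then $y$, then its home. These three phases perform the swaps and satisfy $(*)$. The cleanup thus takes $2\cdot8\cdot3=48$ phases, for a total of at most $L+54$. All the constructions take polynomial time, which proves Theorem 4.1. $\square$

## 5. APPROXIMATION ALGORITHMS

We reduce an arbitrary request to a balanced one. Preprocessing disperses some of the holes, and postprocessing collects them. Other holes that must change processors are treated as dummy items. Let
$$X=\sum_i(R_i-S_i)^+=\sum_i(S_i-R_i)^+ .$$

LEMMA 5.1. *For any integer $r\ge1$, let*
$$L=\max\Big\{\Delta+r,\ \Big\lceil\frac{T+c+X}{M_r}\Big\rceil+4\Big\}.$$
*A schedule with at most $L+2r+54$ phases can be found in time polynomial in $r$ and the size of the instance.*

PROOF. Choose nonnegative integers $\alpha_i\le\min(A_i,rb_i)$ and $\alpha_i'\le\min(A_i',rb_i)$, each family summing to $M_r$. Put $n_i=\max(S_i+\alpha_i,\,R_i+\alpha_i')$. Then
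$$n_i\le S_i+A_i,\qquad n_i\le(\Delta+r)b_i,\qquad \sum_i n_i\le T+X+2M_r .$$
On processor $i$, declare *active* the $S_i$ cells with outgoing items and $n_i-S_i$ free cells. Let
$$m=\min\Big\{M_r,\ \sum_i\min(b_i,n_i)\Big\}.$$
Choose three sets $F,F',W$ of $m$ active cells, with at most $\alpha_i$, $\alpha_i'$ and $b_i$ cells respectively on processor $i$, and with $F$ initially free.

Fill the free active cells outside $F$ with dummy items. Processor $i$ has at least $R_i$ active cells outside $F'$. We can therefore choose destinations for the dummies so that the number of active items destined for $i$ equals its number of active cells outside $F'$.

In preprocessing, move the contents of $W\setminus F$ into $F\setminus W$. Processor $i$ sends at most $b_i$ items and receives at most $rb_i$. This takes $r$ phases, with each receiver accepting up to $b_i$ items at a time.

To prepare for postprocessing, match $W\setminus F'$ with $F'\setminus W$. For each matched pair $(w,x)$, choose a different active item destined for the processor of $w$, and redirect it to the processor of $x$. Postprocessing will move that item into $w$. There processor $i$ sends at most $rb_i$ items and receives at most $b_i$, so $r$ phases again suffice.

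Let $U$ be the set of active cells outside $W$. After preprocessing and redirection, its items form a balanced request with $u_i\le Lb_i$. We check that $|U|+\kappa\le Lm$.

First suppose $m=\sum\min(b_i,n_i)$. Then $\sum n_i\le(\Delta+r)m$ and $\kappa\le m$. Since $|U|=\sum n_i-m$, the inequality follows.

Otherwise $m=M_r$. Consider the original transfer graph on the processors with $n_i>0$. An isolated processor among these has a free cell. A component with a free cell has one both initially and finally, so there are at most $M_1\le m$ such components. The graph therefore has at most $c+m$ components. We altered at most $2m$ of its arcs, so $\kappa\le c+3m$. Hence
$$|U|+\kappa\le\sum_i n_i+c+2m\le T+X+c+4m\le Lm. \tag{2}$$

Apply Theorem 4.1 between the preprocessing and the postprocessing. Finally, delete the dummies, which only frees memory and bandwidth. $\square$

Two choices of $r$ give our main results.

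THEOREM 5.2. *For every instance, a schedule with at most $B+3\rho+58$ phases can be found in polynomial time.*

PROOF. Take $r=\rho$, so that $M_r=M$. Since $X\le M$, we have $L\le\max(B+\rho,B+5)\le B+\rho+4$. $\square$

THEOREM 5.3. *For every instance, a schedule with at most $3\,\mathrm{OPT}+61$ phases can be found in polynomial time.*

PROOF. Let $\Lambda$ be the least integer with $\Lambda\ge\Delta$ and $\Lambda M_\Lambda\ge T+c$. By Lemma 2.1, $\Lambda\le\mathrm{OPT}$. We have $(R_i-S_i)^+\le\min(A_i,\Lambda b_i)$ and $(S_i-R_i)^+\le\min(A_i',\Lambda b_i)$, so $X\le M_\Lambda$.

Take $r=\lceil\Lambda/2\rceil$. Then $M_r\ge M_\Lambda/2$, so $L\le2\Lambda+6$ and $L+2r+54\le3\Lambda+61$. $\square$

The continuous schedule of [10] has a first phase, a last phase, and a uniform load on each processor in between. Indivisible items admit a schedule of the same shape, once the $c$ unavoidable extra moves are counted.

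COROLLARY 5.4. *Suppose there are no bandwidth limits, and let $N\ge(T+c)/M$ be an integer. There is a schedule with at most $N+59$ phases such that, in every phase except the first and last, processor $i$ sends at most $\lceil(S_i+A_i)/N\rceil$ items and receives at most that many.*

PROOF. Ignore processors with $S_i+A_i=0$. Repeat the proof of Lemma 5.1 with $\alpha_i=A_i$, $\alpha_i'=A_i'$, $b_i=\lceil n_i/N\rceil$, and $M$ in place of $M_r$. Now $n_i=S_i+A_i$ and $\sum n_i=T+M$. The first case gives $|U|+\kappa\le Nm$, and the first inequality of (2) gives $|U|+\kappa\le(N+3)m$. Apply Theorem 4.1 with $L=N+3$. Preprocessing and postprocessing each take one unrestricted phase. $\square$

## 6. COMPLEXITY

In this section we show that the term proportional to $\rho$ in Theorem 5.2 is inherent. We place most of the free memory on a slow processor, so that few holes are available near the beginning and end of a schedule. At those times a busy processor can keep working only if its holes return to it along short cycles. Finding enough short cycles will encode satisfiability.

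We use the following result of Feige [5]. Consider formulas in which each clause has three literals on distinct variables and each variable occurs in exactly five clauses. For some $\delta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment satisfies at most a $1-\delta$ fraction of the clauses.

Given such a formula with $n$ variables and $q=5n/3$ clauses, we build a directed graph $H$ with a *hub* $h$, in the manner of Even, Itai and Shamir [4]. All paths below have new inner vertices.

- For each variable $x$, add arcs $h\to u_x$ and $v_x\to h$. Add two paths of length 11 from $u_x$ to $v_x$, one for each literal. Assign to each occurrence of a literal its own even-numbered arc on that literal's path.
- For each clause $C$, add a path of length 20 from $h$ to a vertex $y_C$. For each occurrence in $C$, add an arc from $y_C$ to the tail of the assigned arc, and a path of length 20 from its head to $h$.
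- Equalize all in-degrees and out-degrees by adding *spare* paths of length 50. This takes $\gamma=6n+2q$ paths from $h$ and $6n$ paths to $h$.

So far there are $429n+20q+50\gamma$ arcs. Lengthen one spare path until there are exactly $13n+42q+100\gamma$. Every cycle of $H$ passes through $h$. We count $H$ *nominally* as $n$ cycles of length 13, $q$ of length 42, and $\gamma$ of length 100.

Let $\varphi(l)=(43-l)^++61\,(14-l)^+$. The *value* of a family of cycles is the sum of $\varphi$ over their lengths. The nominal value of $H$ is $91n+q$.

LEMMA 6.1. *If the formula is satisfiable, $H$ can be partitioned into $n$ cycles of length 13, $q$ cycles of length 42, and a connected Eulerian remainder with $100\gamma$ arcs, $\gamma$ of which leave $h$. If at most $(1-\delta)q$ clauses can be satisfied, every family of arc-disjoint cycles in $H$ has value at most $91n+(1-\delta)q$.*

PROOF. Given a satisfying assignment, take for each variable the cycle of length 13 along its false literal. For each clause, take a cycle of length 42 through a true occurrence. What remains is balanced, and is connected because all its cycles contain $h$.

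For the second statement, call a cycle through both $h\to u_x$ and $v_x\to h$ a *variable cycle*. It has value 91. Suppose the family has none for exactly $j$ variables. For each other variable, make false the literal that its cycle uses.

All other cycles are longer than 20. At most $2j$ of them use an arc $h\to u_x$ or $v_x\to h$, and each of these has value at most 43.

Any remaining cycle of positive value avoids the spare paths. It therefore enters through some $y_C$, uses the arc of an occurrence in $C$, and has length at least 42. Its value is at most 1, and there is at most one such cycle per clause. That clause is either satisfied or contains one of the $j$ variables. The total value is thus at most
$$91(n-j)+86j+(1-\delta)q+5j=91n+(1-\delta)q. \qquad\square$$

Now fix a positive integer $s$, and put $\tau=s^2$, $\beta=2\gamma\tau$ and $L=200\tau$. Take $\tau^2$ copies of $H$ sharing only the hub. Add new cycles through $h$ until the number of cycles of nominal length $k$ is $2\beta\tau$ for $3\le k\le101$, and $\beta\tau$ for $k=2$ and $k=102$. The remapping instance is as follows.

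- Each vertex is a processor with no free cell. An arc $u\to v$ is an item stored on $v$ and destined for $u$, so holes travel along arcs.
- A *buffer* processor has $2\beta$ free cells, and $100\beta$ items that are already at their destination.
- A *reservoir* processor has $100\beta$ free cells and no items.
- The hub has bandwidth $\beta$, the reservoir has bandwidth $\beta/\tau$, and all other processors have bandwidth $M=102\beta$.

The hub must receive $\beta L$ items, and $T=52\beta L$. Also $\rho=100\tau$ and $B=L=2\rho$.

THEOREM 6.2. *There is a constant $\eta>0$ such that, for every sufficiently large fixed $s$, it is NP-hard to distinguish $\mathrm{OPT}\le(2+\eta)\rho$ from $\mathrm{OPT}>(2+2\eta)\rho$ among instances with $\rho=100s^2$ and $B=2\rho$.*

PROOF. Suppose first that the formula is satisfiable, and partition each copy of $H$ as in Lemma 6.1. For $2\le k\le101$ and $0\le j<s$, form two *slices* of type $(k,j)$. Each contains $\beta(s-j-\frac12)$ cycles of nominal length $k$ and $\beta(j+\frac12)$ of nominal length $k+1$. These slices use up all the cycles. The counts are multiples of $\gamma$, so no remainder needs to be divided.

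Let $m=\beta(k+j/s)$. A slice of type $(k,j)$ is connected and balanced. It has $sm+\beta/2$ items, of which $\beta s$ are on the hub. By Theorem 4.1, it can be delivered in $s+55$ phases using $m$ free cells on the buffer.

Deliver one slice of each type, in increasing order of $m$. During each slice, park $\beta/s$ of the buffer's items on the reservoir, which supplies the holes needed by the next slice. Then deliver the other slices in decreasing order of $m$, returning $\beta/s$ items during each. The schedule has at most $200s(s+55)=(1+55/s)L$ phases.

Now suppose at most $(1-\delta)q$ clauses can be satisfied, yet some schedule has $L'=\lfloor(1+\eta)L\rfloor$ phases, where $1/\tau\le\eta\le1$. Put $E=\eta\beta L$, so that $\beta\le E$. All constants in $O(\cdot)$ below are absolute.

The number of moves in phase $t$ is at most $2\beta$ plus the number of items that the reservoir holds or receives in that phase. Since the reservoir starts and ends empty, this is at most
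$$2\beta+\frac\beta\tau\min(t,\,L'+1-t). \tag{3}$$
Summing over $t$ gives at most $T+O(E)$ moves. Call a move *direct* if it is the only move of its item. Then all but $O(E)$ moves are direct.

Follow the individual holes. Let $\mathcal C$ be the family of cycles traced by a hole that leaves $h$ and next returns to $h$ using only direct moves. These cycles are arc-disjoint.

For $k\in\{14,43\}$, let $J$ consist of the first $(k-2)\tau$ phases and the last $(k-2)\tau$ phases. The hub receives $\beta L-O(E)$ items directly, at most $\beta$ per phase. So holes make at least $2(k-2)\beta\tau-O(E)$ direct departures from $h$ during $J$.

Such a departure begins a cycle of $\mathcal C$ completed within $J$, unless the hole first makes an indirect move or the interval ends. There are $O(E)+2M=O(E)$ exceptions. By (3), the cycles completed within $J$ have total length at most $(k-2)(k+2)\beta\tau+O(E)$. Multiplying their number by $k$ and subtracting their length gives
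$$\sum_{Z\in\mathcal C}(k-|Z|)^+\ge(k-2)^2\beta\tau-O(E).$$
The same sum over the nominal lengths is
$$(k-2)\beta\tau+2\beta\tau\sum_{l=3}^{k-1}(k-l)=(k-2)^2\beta\tau .$$
So the value of $\mathcal C$ falls short of the total nominal value by at most $O(E)$.

By Lemma 6.1, the shortfall is at least $\delta q\tau^2$. But $E=400\eta\gamma\tau^2=O(\eta q\tau^2)$, so this is a contradiction once $\eta$ is a small enough constant. Fix such an $\eta$ and take $s\ge110/\eta$. The two cases give $\mathrm{OPT}\le(1+\eta/2)L$ and $\mathrm{OPT}>(1+\eta)L$, as required. $\square$

Thus OPT can exceed $B$ by a constant multiple of $\rho$. Unless P = NP, no polynomial-time algorithm guarantees $\mathrm{OPT}+o(\rho)$ phases, and the general problem has no asymptotic approximation scheme.

## 7. CONCLUSION

With unit items, parking, and separate send and receive limits on a complete network, the time needed for a remapping is the larger of its memory bound and its bandwidth bound, up to an additive $O(\rho)$. This error has the right order, both for the bound itself and, unless P = NP, for efficient algorithms. Any large gap above $B$ therefore comes from free memory that is too concentrated to be reached quickly. Even then, a factor of 3 plus a constant is achievable.

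We have not optimized the constants, and the best ratio in Theorem 5.3 remains open. Our results do not cover schedules without parking, or processors that cannot send and receive at the same time.
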